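# Accumulation can change the extremal dependence class of space-time scale mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Space-time models for extremes are usually fitted to daily values at single sites, whereas many hazards are caused by totals over several days or over an area. This paper asks whether such totals inherit the extremal dependence class of the daily values. We study the scale mixture of Dell'Oro and Gaetan, in which the class switches when a mixing weight crosses 1/2. Each factor is either Gaussian with positive correlations or jointly asymptotically dependent, and totals are taken over disjoint translates of a finite window.

For generalized Pareto margins with positive shape, the class is preserved. For zero or negative shape, the switch moves to an explicit critical weight, given by eigenvalues and quadratic programs of the correlation matrices. Accumulation can then create asymptotic dependence, and it can also destroy it. A critical weight is also found for stretched exponential margins, and for positive shapes that decrease to zero at a suitable rate as the level grows. Two fitted rainfall models that agree on the daily classes are shown to disagree on two-day totals if the shape is not positive.

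## 1. Introduction

Floods, landslides and heat waves often result from the accumulation of a variable over time and space. Their joint risk depends on whether two totals are asymptotically dependent (AD), so that they can be extreme together at arbitrarily high levels, or asymptotically independent (AI).

Huser and Wadsworth (2019) proposed a spatial scale mixture in which a single parameter selects between the two classes. Engelke, Opitz and Wadsworth (2019) developed a general theory of such constructions, and Nolde and Wadsworth (2022) described the Huser–Wadsworth model through limit sets. Dell'Oro and Gaetan (2024) let the random scale vary in time, which yields processes that are AD in space and AI in time. Li et al. (2026) introduced a mixture of four components and classified a simplified version of it. All these classifications concern values at single sites and times.

A separate literature deals with aggregates. Coles and Tawn (1996) and Ferreira et al. (2012) studied the tail of an areal integral, and Engelke, de Fondeville and Oesting (2019) obtained the joint limit of several aggregates. These results rely on attraction to a max-stable process and do not describe the effect of asymptotic independence inside a window. Richards and Tawn (2022) allow asymptotic independence and show that the sign of the marginal shape parameter matters, but they treat the tail of a single sum of two variables. Zhang et al. (2023) classify pairs of linear combinations of independent exponential-tailed variables. We are not aware of a classification of totals for the mixtures above.

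In this paper we provide one for the four models of Dell'Oro and Gaetan. A large total of heavy-tailed variables needs only one large term, so the factor with the greater weight determines its class. A large total of light-tailed variables needs many large terms, and a factor of smaller weight can take over if it is more persistent. We locate this transition exactly. The class at the transition itself is also determined for generalized Pareto margins, except in one case stated after Theorem 1.

Section 2 defines the totals and states their dependence properties. Section 3 evaluates the results at published rainfall estimates, and Section 4 concludes. The proofs are in the appendices.

## 2. A model for space-time totals

### 2.1 Dependence classes for totals

Let $Y(s,t)$ be a stationary process in discrete time. A *window* is a set $A=D\times J$, where $D$ consists of $n$ sites and $J$ of $k$ consecutive days. Put $d=nk$. For a translate $A'=D'\times J'$ of $A$, define
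$$T=\sum_{(s,t)\in A}Y(s,t),\qquad T'=\sum_{(s,t)\in A'}Y(s,t),\qquad \chi(x)=\Pr(T'>x\mid T>x).$$

The pair is *in space* if $J'=J$ and $D\cap D'=\emptyset$. It is *in time* if $J\cap J'=\emptyset$. The latter includes space-time pairs, with $D'\ne D$, because their classes turn out to be the same.

As $x$ increases to the upper endpoint of $T$, the pair is AD if $\liminf\chi(x)>0$ and AI if $\chi(x)\to0$.

### 2.2 Model definition

The model of Dell'Oro and Gaetan is $X(s,t)=R(t)^\delta W(s,t)^{1-\delta}$, where $R$ and $W$ are independent stationary processes with standard Pareto margins. We take $0<\delta<1$ and work with $U=\log R$, $V=\log W$ and
$$\tilde X(s,t)=\delta U(t)+(1-\delta)V(s,t).$$
Each factor $N\in\{U,V\}$ is of one of two types.

* A **Gaussian factor** is $N=-\log\{1-\Phi(Z)\}$, where $Z$ is a standard Gaussian process. We assume that its correlation matrices at distinct points are nonsingular and have strictly positive entries.
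* An **AD factor** satisfies, for each finite index set and some $c_0>0$ depending on that set,
$$\Pr(\min_i N_i>y)\ge c_0e^{-y},\qquad y\ge0.\tag{1}$$

These types cover the Gaussian and Student's $t$ specifications of Dell'Oro and Gaetan. For a Student's $t$ process, (1) follows by restricting to the event that all the Gaussian numerators exceed 1. The four combinations of types are Models 1–4 of Table 1. The Huser–Wadsworth model with Gaussian $W$ is Model 2 with $k=1$.

Let $H(y)=-\log\Pr(\tilde X>y)$ and $m=\max(\delta,1-\delta)$. The density of $\tilde X$ is a convolution of two exponential densities and is therefore log-concave. Hence $H$ is convex, and $H'(y)\to1/m$.

The observed process is $Y=Q(H(\tilde X))$. Censored generalized Pareto margins with shape $\xi$ correspond to
$$Q(h)=\psi_\xi\big((h-h_0)_+\big),\qquad \psi_\xi(y)=\frac{e^{\xi y}-1}{\xi},\qquad\psi_0(y)=y,\tag{2}$$
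where $e^{-h_0}$ is the probability of exceeding the threshold. The thresholds and a common scale parameter only shift and rescale the totals, so we omit them.

### 2.3 Dependence properties of the totals

For a Gaussian factor with correlation matrix $\Sigma$, let $\lambda$ be the largest eigenvalue of $\Sigma$, and put
$$\kappa=\min\{z^\top\Sigma^{-1}z:\ z\ge\mathbf 1\},\qquad \mathcal G=\{z_+^2:\ z^\top\Sigma^{-1}z\le1\},$$
with operations on vectors taken coordinatewise. For an AD factor, let $\mathcal G$ be the unit cube. The subscripts $R$ and $W$ refer to $U$ on $J$ and to $V$ on $A$.

When $R$ is Gaussian, let $z^*$ attain $\kappa_R$ and put $\omega=\Sigma_R^{-1}z^*$. Finally, define
$$\delta^*=\frac{\Lambda}{1+\Lambda},$$
with $\Lambda$ given in Table 2.

**Table 1.** Class of $(T,T')$, written as class in space / class in time.

| Model | $R$ | $W$ | $\delta>\delta^*$ | $\delta=\delta^*$ | $\delta<\delta^*$ |
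|---|---|---|---|---|---|
| 1 | Gaussian | AD | AD / AI | AD / AI | AD / AD |
| 2 | AD | Gaussian | AD / AD | AI / AI | AI / AI |
| 3 | Gaussian | Gaussian | AD / AI | AI / AI | AI / AI |
| 4 | AD | AD | AD / AD | AD / AD | AD / AD |

**Table 2.** Critical odds $\Lambda$. Model 4 has no transition.

| Model | $\xi>0$ | $\xi=0$ | $\xi<0$ |
|---|---|---|---|
| 1 | $1$ | $k/\lambda_R$ | $\kappa_R$ |
| 2 | $1$ | $\lambda_W/d$ | $1/\kappa_W$ |
| 3 | $1$ | $\lambda_W/(n\lambda_R)$ | $\max_{v\in\mathcal G_W}\sum_{t\in J}\omega_t\min_{s\in D}v_{s,t}$ |

For $n=1$, the last entry is the largest eigenvalue of $\Sigma_W\operatorname{diag}(\omega)$.

**Theorem 1.** *Let the factors be as in Section 2.2, with margins (2). If $\xi\ge0$ or $\delta\ne\delta^*$, the class of $(T,T')$ is given by Tables 1 and 2.*

*If $\xi<0$ and $\delta=\delta^*$, the classes that are constant along a row of Table 1 remain valid. Moreover:*

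* *in Model 1, pairs in time are AD if $\mathbb E\exp(\kappa_R\min_JU)<\infty$, and AI otherwise;*
* *in Model 2, all pairs are AD if $\mathbb E\exp(\kappa_W\min_AV)<\infty$, and AI otherwise;*
* *in Model 3 with $n=1$, pairs in space are AI.*

The only case left undecided is that of spatial pairs in Model 3 with $\xi<0$, $n\ge2$ and $\delta=\delta^*$. For $n=k=1$ we have $\delta^*=1/2$, and Table 1 is the table of Dell'Oro and Gaetan. Larger windows have four notable consequences.

*Dependence can be gained or lost.* For two-day totals at single sites in Model 3, and every $\xi\le0$,
$$\delta^*=\frac{1+\rho_W}{2+\rho_R+\rho_W},$$
where $\rho_R$ and $\rho_W$ are the lag-one temporal correlations. If $(\delta,\rho_R,\rho_W)=(0.45,0.8,0.2)$, daily values are AI in space and two-day totals are AD. If $(\delta,\rho_R,\rho_W)=(0.55,0.2,0.8)$, daily values are AD in space and two-day totals are AI. Such a loss cannot occur when $H(\tilde X)$ itself satisfies (1), by (A.1) below. It is made possible by the coexistence of different classes in space and time.

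*Long totals in Model 1 are AD in time when $\xi\le0$.* If the correlations of $R$ are summable, then $\lambda_R$ is bounded in $k$. Since $\kappa_R\ge k/\lambda_R$, we get $\delta^*\to1$ as $k\to\infty$.

*Areal means can be AD when all pairs of points are AI.* In the Huser–Wadsworth model with $\xi=0$, this happens exactly when $\lambda_W/(n+\lambda_W)<\delta\le1/2$.

*The middle column of Table 1 can fail when $\xi<0$.* If $\Sigma_R^{-1}\mathbf 1>0$, then $\Pr(Z>z\mathbf 1)\asymp z^{-k}e^{-\kappa_Rz^2/2}$ (Savage, 1962). Hence
$$\Pr(\min_JU>y)\asymp y^{(\kappa_R-k)/2}e^{-\kappa_Ry}.$$
Critical totals in Model 1 are then AD in time exactly when $k>\kappa_R+2$. For correlations $\rho^{|t-t'|}$, this condition reads $\rho(k-2)>1$.

For exponential margins, the limit of $\chi(x)$ in Model 3 is explicit. The case $n=k=1$ is the formula of Huser and Wadsworth (2019).

**Proposition 1.** *For pairs in space in Model 3, with $\xi=0$ and $\delta>\delta^*$,*
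$$\chi(x)\to\frac{\mathbb E\min(\Omega_A,\Omega_{A'})}{\mathbb E\,\Omega_A},\qquad \Omega_A=\prod_{(s,t)\in A}W(s,t)^{(1-\delta)/(\delta n\lambda_R)}.$$

If the temporal correlation function is unrestricted, the classes at finitely many durations place no constraint on each other.

**Proposition 2.** *Let $k_0\ge1$ and $E\subseteq\{1,\dots,k_0\}$. There is an instance of Model 3 with $\xi=0$ in which, for $k\le k_0$, the $k$-day totals at any two distinct sites are AD if $k\in E$ and AI otherwise.*

### 2.4 Margins between exponential and Pareto

Table 2 is discontinuous at $\xi=0$, while rainfall shape estimates are often small and positive. The next result describes the intermediate regime by allowing the margins to vary with the level.

**Theorem 2.** *Let the factors be as in Section 2.2. Let $Q_j$ be convex, nondecreasing and nonconstant on $[0,\infty)$, with $Q_j(0)=0$, and let $T_j,T_j'$ be the corresponding totals. Take levels $x_j>0$ with $\ell_j=-\log\Pr(T_j>x_j)\to\infty$, and suppose that*
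$$Q_j(\ell_jy)/Q_j(\ell_j)\to\psi(y)\in(0,\infty),\qquad y>0.$$
*With $\psi(0)=0$ and $m=\max(\delta,1-\delta)$, define*
$$M_R(\delta)=\max_{y\in\mathcal G_R}\frac1k\sum_{t\in J}\psi\Big(\frac{\delta y_t}{m}\Big),\qquad M_W(\delta)=\max_{y\in\mathcal G_W}\frac1d\sum_{i\in A}\psi\Big(\frac{(1-\delta)y_i}{m}\Big).$$
*The equation $M_R=M_W$ has a unique root $\delta^*\in(0,1)$. For $\delta\ne\delta^*$, Table 1 holds with this root, where AD and AI refer to the sequence $\Pr(T_j'>x_j\mid T_j>x_j)$.*

The theorem covers fixed stretched exponential margins, for which $Q(y)=\psi(y)=y^\gamma$ with $\gamma\ge1$.

It also covers (2) when $\xi_j\ge0$ and $\xi_j\ell_j\to c\in[0,\infty)$. Then $\psi$ is proportional to $\psi_c$. The root equals the value for $\xi=0$ when $c=0$, and tends to $1/2$ as $c\to\infty$. Thus, for a small positive shape, the daily transition point is approached only at return periods whose logarithm is large compared with $1/\xi$.

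## 3. Numerical examples

### 3.1 Rainfall models

Dell'Oro and Gaetan fit Models 1 and 3 to daily rainfall in North Brabant, using exponential temporal correlations. Both fits are AD in space and AI in time, and their cross-validation errors are close. The shape estimate is $0.114$, with a 90% interval of $(-0.026,0.211)$ under Model 1.

Table 3 evaluates Theorem 1 at their dependence estimates. No new fit is involved.

**Table 3.** Critical weight $\delta^*$ for $k$-day totals at single sites, with $\xi=0$.

| Model | $\hat\delta$ | $\rho_R$ | $\rho_W$ | $k=1$ | $k=2$ | $k=3$ | $k\to\infty$ |
|---|---|---|---|---|---|---|---|
| 1 | 0.577 | 0.318 | not needed | 0.5 | 0.603 | 0.666 | 1 |
| 3 | 0.631 | 0.384 | 0.070 | 0.5 | 0.436 | 0.405 | 0.339 |

In Model 1, $\hat\delta<\delta^*$ already at $k=2$, and the same critical weight applies for every $\xi<0$. Hence, if $\xi\le0$, this fit makes two-day totals AD in time, at every separation within a season. Under Model 3 they are AI in time for every $\xi$.

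### 3.2 Small positive shape

At the fixed value $\xi=0.114$, both fits are ultimately AI in time. Theorem 2 indicates how remote this limit may be.

For $k=2$, points on the boundary of the Gaussian ellipse satisfy
$$z_{1,2}^2=\tfrac12\Big\{1+\rho_Rq\pm\sqrt{(1-\rho_R^2)(1-q^2)}\Big\},\qquad |q|\le1.$$
Take $\psi=\psi_c$ and use $\cosh y\le e^{y^2/2}$. For the fitted Model 1 and $c\le1.75$,
$$M_R\le\psi_c\Big(\max_{|q|\le1}\Big\{\frac{1+\rho_Rq}2+\frac c8(1-\rho_R^2)(1-q^2)\Big\}\Big)\le\psi_c(0.729)<\psi_c(0.733)\le M_W.$$
Two-day totals are therefore AD in time throughout this range of $c$.

For $\xi=0.114$, the value $c=1.75$ corresponds to an exceedance probability of about $2\times10^{-7}$. This conversion is only a guide, since Theorem 2 is a limit statement without an error bound.

## 4. Conclusions

In space-time scale mixtures, the extremal dependence class of a total depends on the margins and on the window as well as on the copula. With light-tailed margins, correlation parameters that play no part in the daily classification can decide the class of the totals. When accumulations are the quantity of interest, the estimated weight should be compared with $\delta^*$ rather than with $1/2$. The temporal dependence of multi-day totals may also help to choose between models that fit daily values equally well.

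Negative Gaussian correlations, overlapping windows and the critical case excluded from Theorem 1 remain to be studied.

## Appendix A. Proofs: reduction and Gaussian estimates

Vectors indexed by $J$ are regarded as vectors on $A$ by repeating them over the sites. We write $|y|$ for the $\ell^1$ norm and $\bar y$ for the mean of the coordinates.

Put $\Psi=Q\circ H$, define $L$ by $d\Psi(L)=x$, and let
$$\mathcal B=\Big\{y\in[0,\infty)^A:\ \sum_i\Psi(y_i)>x\Big\}.$$
Then $T>x$ means $\tilde X\in\mathcal B$. The set $\mathcal B$ is increasing, and
$$\{\min y>L\}\subseteq\mathcal B\subseteq\{\max y>L\}.\tag{A.1}$$

We use Gaussian hypercontractivity (Nelson, 1973) in the following form. Let $(Z,Z')$ be a nonsingular Gaussian vector, let $\varrho<1$ be the largest canonical correlation between its two blocks, and put $\beta=2/(1+\varrho)>1$. Then, for all Borel sets $B,B'$,
$$\Pr(Z\in B,Z'\in B')\le\{\Pr(Z\in B)\Pr(Z'\in B')\}^{\beta/2}.\tag{A.2}$$

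### Classes that do not depend on $\delta$

These three arguments apply to all the margins considered.

*Model 4.* By (A.1), $\Pr(T>x)\le de^{-H(L)}$. Applying (1) to each factor on $A\cup A'$ gives $\Pr(T>x,T'>x)\ge c_0^2e^{-H(L)}$. The pair is AD.

*Model 1, pairs in space.* Given $U$, let $y_U=\inf\{y\ge0:\delta U+(1-\delta)y\mathbf 1\in\mathcal B\}$. The conditional probability of $T>x$ is at most $de^{-y_U}$. That of both exceedances is at least $c_0e^{-y_U}$. The pair is AD.

*Model 3, pairs in time.* The totals are functions of disjoint blocks of a nonsingular Gaussian vector. By (A.2), $\chi(x)\le\Pr(T>x)^{\beta-1}\to0$.

### The remaining pairs

Three situations remain. In each we write $\tilde X=aS+bN$, where $N$ is a Gaussian factor.

| Situation | Pairs | $S$ | $N$ | $(a,b)$ |
|---|---|---|---|---|
| (I) | Model 1, in time | $V$ | $U$ | $(1-\delta,\delta)$ |
| (II) | Model 2, all | $U$ | $V$ | $(\delta,1-\delta)$ |
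| (III) | Model 3, in space | $U$ | $V$ | $(\delta,1-\delta)$ |

Let $p(v)=\Pr(aS+v\in\mathcal B)$ and $P=\Pr(T>x)=\mathbb E\,p(bN)$. In (I) and (II), equations (1) and (A.1) give, for each fixed $K\ge0$,
$$p(K\mathbf 1)\asymp e^{-L/a}.\tag{A.3}$$

**Lemma 1.** *The pair is AD if $P=O(p(0))$. It is AI if $p(K\mathbf 1)=o(P)$ for every $K>0$.*

*Proof.* In (III), both totals exceed $x$ whenever $aS\in\mathcal B$. In (I) and (II), both do so whenever $a\min_{A\cup A'}S>L$. By (1) and (A.3), the joint probability is in all cases at least a constant times $p(0)$. This proves the first claim.

For the second, let $P_S$ and $P_S'$ be the two exceedance probabilities conditional on the process $S$. They have the same law, with mean $P$. By (A.2) and the Cauchy–Schwarz inequality,
$$\Pr(T>x,T'>x)\le\mathbb E\,P_S^\beta\le\varepsilon^{\beta-1}P+\Pr(P_S>\varepsilon).$$
Choose $K$ with $\Pr(b\max N>K)\le\varepsilon$. If $aS+K\mathbf 1\notin\mathcal B$, then $P_S\le\varepsilon$. The last term is therefore at most $p(K\mathbf 1)$. Divide by $P$, take the limit, and let $\varepsilon\downarrow0$. ∎

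### Gaussian estimates

Call a function $g\ge0$ on the nonnegative orthant a *score* if it is continuous, nondecreasing, homogeneous of degree one and not identically zero. Put $\pi(g)=\max_{\mathcal G}g$ and
$$I(y)=\min\{z^\top\Sigma^{-1}z:\ z_+^2=y\}.$$
On the open orthant, $I(y)=\sqrt y^{\,\top}\Sigma^{-1}\sqrt y$ is the Gaussian gauge function of Nolde and Wadsworth (2022).

**Lemma 2.** *Let $N$ be a Gaussian factor on a finite set, with density $f$.*

*(a) $N/L$ satisfies a large deviation principle with speed $L$ and good rate function $I$. For every score, $\log\Pr(g(N)>L)\sim-L/\pi(g)$. In particular, $\mathbb Ee^{g(N)}$ is finite if $\pi(g)<1$ and infinite if $\pi(g)>1$.*

*(b) For a linear score $g(y)=\theta^\top y$, $\pi(g)$ is the largest eigenvalue of $\Sigma\operatorname{diag}(\theta)$. Moreover, $\mathbb Ee^{g(N)}=\infty$ when $\pi(g)=1$.*

*(c) $(\nabla\log f)(Ly)\to-\nabla I(y)$, locally uniformly on the open orthant.*

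*Proof.* (a) Mills' ratio gives $N_i=(Z_i)_+^2/2+O(\log(2+|Z_i|))$. Thus $N/L$ is exponentially equivalent to $(Z/\sqrt{2L})_+^2$. The principle follows by contraction from that for $Z/\sqrt{2L}$ (Dembo and Zeitouni, 1998, Theorems 4.2.1 and 4.2.13). By homogeneity, the infima of $I$ on $\{g\ge1\}$ and on $\{g>1\}$ both equal $1/\pi(g)$.

(b) Discard the coordinates with $\theta_i=0$. The maximum of $\sum\theta_iz_i^2$ on the ellipsoid is the stated eigenvalue. By the Perron–Frobenius theorem it is attained at a positive vector $e$, so it equals $\pi(g)$.

If $\pi(g)=1$, the form $z^\top(\operatorname{diag}\theta-\Sigma^{-1})z$ is invariant under translation along $e$. Also $N_i\ge Z_i^2/2$ when $Z_i\ge0$. Integrating over a half-infinite tube in direction $e$, inside the positive orthant, gives $\mathbb Ee^{g(N)}=\infty$.

(c) Let $\zeta=\Phi'/(1-\Phi)$, and define $z_i$ by $1-\Phi(z_i)=e^{-Ly_i}$. The change of variables formula gives
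$$(\partial_i\log f)(Ly)=-\frac{(\Sigma^{-1}z)_i}{\zeta(z_i)}-\frac{\zeta'(z_i)}{\zeta(z_i)^2}.$$
Now use $\zeta(z_i)\sim z_i\sim\sqrt{2Ly_i}$ and $0<\zeta'<1$. ∎

Logarithmic estimates cannot establish asymptotic dependence. The next lemma controls ratios of probabilities, and allows an argument in the style of Breiman (1965).

**Lemma 3.** *Let $U$ be a Gaussian factor on $J$. Let $g_L$ and $g$ be scores such that $g_L=(1+o(1))g$ uniformly and $g_L(y+h\mathbf 1)\le g_L(y)+h$ for $h\ge0$. Write $\pi=\pi(g)$, and suppose that*
$$\mathcal M=\{y:\ g(y)=1,\ I(y)=1/\pi\}\subset(0,\infty)^J.$$
*Put $F(w)=\Pr(g_L(U+w)>L)$. For each $\varepsilon>0$ there is $\varepsilon'>0$ such that, for all large $L$:*

*(a) $\Pr(g_L(U)>L-h)\le2e^{(1+\varepsilon)h/\pi}F(0)$ for $0\le h\le\varepsilon'L$;*

*(b) if $\mathcal M=\{r\}$, then $\big|\log\{F(w)/F(0)\}-\nabla I(r)^\top w\big|\le\varepsilon(1+|w|)$ for all $w\ge0$ with $|w|\le\varepsilon'L$.*

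*Proof.* Let $O$ be a small open neighbourhood of the compact set $\mathcal M$. Since $I$ is a good rate function, its infimum on $\{g\ge1-2\varepsilon'\}\setminus O$ exceeds $1/\pi$ for small $\varepsilon'$. Lemma 2(a) then gives
$$\Pr\big(g_L(U)>(1-\varepsilon')L,\ U/L\notin O\big)=o(F(0)).\tag{A.4}$$
Each event in the statement contains $\{g_L(U)>L\}$ and is contained in $\{g_L(U)>(1-\varepsilon')L\}$. Restricting it to $U/L\in O$ therefore changes its probability by a factor $1+o(1)$, uniformly.

(a) Dilation by $L/(L-h)$ maps the restricted event into $\{g_L>L\}$, with Jacobian at least 1. Euler's identity gives $r^\top\nabla I(r)=1/\pi$ on $\mathcal M$. By Lemma 2(c), for small $O$ and $\varepsilon'$ the dilation lowers $\log f$ by at most $(1+\varepsilon)h/\pi$. A change of variables proves (a).

(b) Translation by $w$ maps the restricted event of $F(w)$ into the event of $F(0)$. Translation by $-w$ maps the restricted event of $F(0)$ into the event of $F(w)$. Along both translations, Lemma 2(c) shows that each coordinate of $\nabla\log f$ is within $\varepsilon$ of that of $-\nabla I(r)$. The two changes of variables prove (b). ∎

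## Appendix B. Proofs: dependence properties of the totals

### Case 1: convex margins (Theorem 2)

The limit $\psi$ is convex, continuous and strictly increasing, and the convergence to it is locally uniform. On $(0,1/2]$, $M_R$ increases strictly from 0 and $M_W$ is constant. On $[1/2,1)$, $M_R$ is constant and $M_W$ decreases strictly to 0. Both are continuous, so the root $\delta^*$ exists and is unique.

**Step 1: a limiting score.** By (A.1),
$$\Pr((1-\delta)\min V>L)\le e^{-\ell_j}\le de^{-H(L)}.$$
Together with (1) or Lemma 2(a), this gives $L\asymp\ell_j$. It suffices to prove the claims along subsequences on which $L/\ell_j\to\tau\in(0,\infty)$.

The function $\Psi_j=Q_j\circ H$ is convex. Therefore
$$g_j(y)=\inf\Big\{h>0:\ \sum_i\Psi_j(Ly_i/h)\le x_j\Big\}$$
is a subadditive score, and $\mathcal B=\{g_j>L\}$. Jensen's inequality and monotonicity give $\bar y\le g_j(y)\le\max y$.

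We have $\Psi_j(\ell_jy)/Q_j(\ell_j)\to\psi(y/m)$ locally uniformly. Hence $g_j$ converges pointwise to the subadditive score $g$ determined by
$$g(y)\le\tau\iff \frac1d\sum_i\psi(y_i/m)\le\psi(\tau/m).\tag{B.1}$$
The same equivalence holds with strict inequalities. The $g_j$ are uniformly Lipschitz and at least $\bar y$, so $g_j=(1+o(1))g$ uniformly.

**Step 2: the leading factor.** Let $\pi_R$ and $\pi_W$ be the maxima of $g$ on $\mathcal G_R$ and $\mathcal G_W$. We also write $\pi_S,\pi_N$ according to the roles of the factors. For an AD factor the maximum is 1, and by (1) the tail formula of Lemma 2(a) still holds for $g$.

Monotonicity and subadditivity give
$$\max\{g_j(aS),g_j(bN)\}\le g_j(\tilde X)\le g_j(aS)+g_j(bN).$$
Use the left inequality for a lower bound on $P$, and the right one with Markov's inequality for an upper bound. This yields
$$\log P\sim-\frac{L}{\max(a\pi_S,b\pi_N)}.\tag{B.2}$$
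Hence $\tau=\max\{\delta\pi_R,(1-\delta)\pi_W\}$.

By (B.1), $M_R=\psi(\tau/m)$ if $\delta\pi_R=\tau$, and $M_R$ is smaller otherwise. The same holds for $M_W$. Thus $\delta\pi_R-(1-\delta)\pi_W$ has the sign of $\delta-\delta^*$. It remains to prove AI when $a\pi_S<b\pi_N$ and AD when $a\pi_S>b\pi_N$.

**Step 3: $a\pi_S<b\pi_N$.** By (B.2),
$$p(K\mathbf 1)\le\Pr(g_j(aS)>L-K)=e^{-L/(a\pi_S)+o(L)}=o(P).$$
Lemma 1 gives AI.

**Step 4: $a\pi_S>b\pi_N$.** In (I) and (II),
$$p(v)\le\Pr(a\max S>L-g_j(v))\le de^{-L/a}e^{g_j(v)/a}.$$
The expectations $\mathbb Ee^{g_j(bN)/a}$ are eventually bounded, by Lemma 2(a). Equation (A.3) and Lemma 1 give AD.

In (III), we first check that $\mathcal M$ lies in the open orthant. Let $r=z_+^2\in\mathcal M$, with $z^\top\Sigma_R^{-1}z=1/\pi_R$. Since $g$ is the restriction of a monotone norm, there is $\theta\ge0$ with $\theta^\top y\le g(y)$ for all $y\ge0$ and $\theta^\top r=1$.

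Then $z$ maximizes the continuously differentiable function $\sum_t\theta_t(z_t)_+^2$ on its ellipsoid. The Lagrange condition gives
$$z=\pi_R^{-1}\Sigma_R\operatorname{diag}(\theta)z_+.$$
All entries of $\Sigma_R$ are positive, so $z>0$.

Lemma 3(a), applied at level $L/\delta$, now gives
$$p(v)\le2p(0)\exp\Big\{\frac{(1+\varepsilon)g_j(v)}{\delta\pi_R}\Big\}\qquad\text{if }g_j(v)\le\varepsilon'L.\tag{B.3}$$
For small $\varepsilon$ and large $j$, the exponential at $v=bV$ is dominated by a fixed integrable variable, by Lemma 2(a).

For the remaining values of $V$, take $\gamma<1/(\delta\pi_R)<\gamma'<1/(b\pi_W)$. Markov's inequality gives
$$\Pr\big(T>x,\ g_j(bV)>\varepsilon'L\big)\le e^{-\{\gamma+(\gamma'-\gamma)\varepsilon'\}L}\;\mathbb Ee^{\gamma g_j(\delta U)}\;\mathbb Ee^{\gamma'g_j(bV)}.\tag{B.4}$$
Both expectations are eventually bounded, and $p(0)=e^{-L/(\delta\pi_R)+o(L)}$. For $\gamma$ close to $1/(\delta\pi_R)$, the right side is therefore $o(p(0))$. Thus $P=O(p(0))$, and the pair is AD. ∎

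### Case 2: $\xi=0$ (Theorem 1 and Proposition 1)

Case 1 applies along every sequence of levels, with $\psi(y)=y$ and $g(y)=\bar y$. By Lemma 2(b), the maxima for Gaussian factors are $\pi_R=\lambda_R/k$ and $\pi_W=\lambda_W/d$. This gives the middle column of Table 2 and settles $\delta\ne\delta^*$.

*Situations (I) and (II), $\delta=\delta^*$.* Since $\mathcal B\supseteq\{\bar y>L\}$, we have $p(v)\ge c_0e^{-(L-\bar v)/a}$ whenever $L\ge\bar v$. Fatou's lemma and Lemma 2(b) give
$$\liminf e^{L/a}P\ge c_0\,\mathbb Ee^{b\bar N/a}=\infty.$$
By (A.3) and Lemma 1, the pair is AI.

*Situation (III).* Here $\mathcal M=\{r\}$, where $\sqrt r$ is a Perron vector of $\Sigma_R$. Thus $\nabla I(r)=\mathbf 1/\lambda_R$, and Lemma 3(b) yields
$$p(h\mathbf 1)/p(0)\to e^{kh/(\delta\lambda_R)},\qquad h\ge0.\tag{B.5}$$

Fix positive vectors $v,v'$. By (A.4), we may restrict to a region on which all coordinates of $U$ tend uniformly to infinity. Since $\Psi'\to1/m$, on that region
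$$\sum_i\Psi(\delta U_i+v_i)=\sum_i\Psi(\delta U_i)+d\bar v/m+o(1).$$
Put $h=\min(\bar v,\bar v')$. On the same region, for small $\varepsilon$ and large $L$, the event that both $\delta U+v$ and $\delta U+v'$ belong to $\mathcal B$ lies between the two events $\{\delta U+(h\pm\varepsilon)\mathbf 1\in\mathcal B\}$. Hence (B.5) gives
$$\frac{\Pr(\delta U+v\in\mathcal B,\ \delta U+v'\in\mathcal B)}{p(0)}\to\exp\Big\{\frac{k\min(\bar v,\bar v')}{\delta\lambda_R}\Big\}.\tag{B.6}$$

If $\delta=\delta^*$, take $v=v'=bV$. Fatou's lemma and Lemma 2(b) give $\liminf P/p(0)\ge\mathbb E\,\Omega_A=\infty$. By (B.5) and Lemma 1, the pair is AI.

If $\delta>\delta^*$, the bounds (B.3) and (B.4) justify dominated convergence in (B.6). We obtain
$$\frac P{p(0)}\to\mathbb E\,\Omega_A,\qquad\frac{\Pr(T>x,T'>x)}{p(0)}\to\mathbb E\min(\Omega_A,\Omega_{A'}).$$
This proves Proposition 1. ∎

### Case 3: $\xi<0$ (Theorem 1)

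Membership of $\mathcal B$ means
$$\sum_ie^{\xi(H(y_i)-h_0)_+}<de^{\xi(H(L)-h_0)}.$$
Put $C=\log d/|\xi|$. For large $L$, this forces $H(y_i)>H(L)-C$ for every $i$. Since $H'\to1/m>1$, we obtain
$$\{\min y>L\}\subseteq\mathcal B\subseteq\{\min y>L-C\}.\tag{B.7}$$

*Situations (I) and (II).* We have
$$a\min S+b\min N\le\min\tilde X\le a\max S+b\min N.$$
Let $\mathcal E=\mathbb Ee^{(b/a)\min N}$. A union bound gives $e^{L/a}P\le de^{C/a}\mathcal E$. Equation (1) and Fatou's lemma give $\liminf e^{L/a}P\ge c_0\mathcal E$.

By (A.3) and Lemma 1, the pair is AD if $\mathcal E<\infty$ and AI otherwise. Since $\pi(\min)=1/\kappa$, Lemma 2(a) gives the entries of Table 2. At $\delta=\delta^*$ we have $b/a=\kappa$, which gives the stated moment criteria.

*Situation (III).* The Kuhn–Tucker conditions for $z^*$ state that $\omega\ge0$ and that $z^*_t=1$ whenever $\omega_t>0$. They have three consequences.

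1. We have $\sum_t\omega_t=\kappa_R$.
2. For $g=\min$, the set $\mathcal M$ is the single point $r=(z^*)^2$, and $\nabla I(r)=\omega$.
3. On the support of $\omega$, the positive matrix $\Sigma_R\operatorname{diag}(\omega)$ has all row sums equal to 1. By Lemma 2, $\mathbb Ee^{\gamma\omega^\top U}<\infty$ for $\gamma<1$.

Put $\underline v_t=\min_{s\in D}v_{s,t}$ and $\Theta(v)=\omega^\top\underline v$. Then $\Theta$ is a score whose maximum on $\mathcal G_W$ is $\Lambda$. With $F(w)=\Pr(\min(U+w)>L/\delta)$, equation (B.7) gives
$$F(\underline v/\delta)\le p(v)\le F\big((\underline v+C\mathbf 1)/\delta\big).$$
By Lemma 3(b), $p(K\mathbf 1)\asymp F(0)$ for every $K\ge0$. The same lemma and Fatou's lemma give
$$\liminf P/F(0)\ge\mathbb Ee^{\Theta(bV)/\delta}.$$
This expectation is infinite if $\delta<\delta^*$, by Lemma 2(a). It is also infinite if $\delta=\delta^*$ and $n=1$, by Lemma 2(b). In both cases the pair is AI.

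Now let $\delta>\delta^*$, so that $b\Lambda/\delta<1$. By Lemma 2(a), for small $\varepsilon$ the variable
$$\Gamma=\exp\{(\Theta(bV)+\varepsilon|bV|)/\delta\}$$
is integrable. On $\{|bV|\le\varepsilon'L/2\}$, Lemma 3(b) bounds $p(bV)$ by a constant times $F(0)\Gamma$.

For the complement, note that by (B.7) the event $T>x$ implies
$$\omega^\top U+\Theta(bV)/\delta>\kappa_R(L-C)/\delta.$$
For $0<\gamma<1$, Markov's inequality therefore gives
$$\Pr\big(T>x,\ |bV|>\varepsilon'L/2\big)\le\exp\Big\{-\frac{\gamma\kappa_R(L-C)+\varepsilon\varepsilon'L/2}{\delta}\Big\}\;\mathbb Ee^{\gamma\omega^\top U}\;\mathbb E\,\Gamma.$$
Since $F(0)=e^{-\kappa_RL/\delta+o(L)}$, this is $o(F(0))$ when $\gamma$ is close to 1. Thus $P=O(p(0))$, and the pair is AD. ∎

### Case 4: $\xi>0$ (Theorem 1)

The tail of $Y$ is regularly varying and $\max_AY\le T\le d\max_AY$. Hence
$$\Pr(T>x)\asymp\Pr(Y>x)\asymp\Pr(Y>x/d).$$
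Also,
$$\max_{i\in A,\,i'\in A'}\Pr(Y_i>x,Y_{i'}>x)\le\Pr(T>x,T'>x)\le\sum_{i\in A,\,i'\in A'}\Pr(Y_i>x/d,\ Y_{i'}>x/d).$$
So the totals are AD if some pair $(Y_i,Y_{i'})$ is AD, and AI if all these pairs are AI.

The class of a pair of single values does not depend on $\xi$. It is therefore given by Case 2 with $n=k=1$, where $\delta^*=1/2$. Windows separated in time contain only pairs in time. Windows separated in space contain pairs in space, and in Table 1 these are AD whenever pairs in time are. This completes the proof of Theorem 1. ∎

## Appendix C. Proof of Proposition 2

Give $W$ a separable correlation function with spatial part $(1+\|s-s'\|^2)^{-1}$ and temporal part $\rho^{|t-t'|}$, where $0<\rho<1$.

For $R$, start from the same temporal correlations and perturb their values $\rho_1,\dots,\rho_{k_0-1}$ at the first $k_0-1$ lags. The unperturbed spectral density is bounded away from zero. Small perturbations therefore define stationary processes with nonsingular correlation matrices and positive correlations.

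Let $\lambda_k$ be the largest eigenvalue of the perturbed $k\times k$ correlation matrix. It is simple, so it is a smooth function of $\rho_1,\dots,\rho_{k-1}$. If $e$ is its positive unit eigenvector, then
$$\partial\lambda_k/\partial\rho_{k-1}=2e_1e_k>0.$$
The map $(\rho_1,\dots,\rho_{k_0-1})\mapsto(\lambda_2,\dots,\lambda_{k_0})$ thus has a nonsingular triangular Jacobian. By the inverse function theorem we can arrange, simultaneously for all $2\le k\le k_0$, that $\lambda_R>\lambda_W$ if $k\in E$ and $\lambda_R<\lambda_W$ otherwise.

By Theorem 1, the $k$-day totals are AD if $\delta\lambda_R>(1-\delta)\lambda_W$, and AI otherwise. If $1\notin E$, take $\delta=1/2$. If $1\in E$, take $\delta>1/2$ close enough to $1/2$ to preserve the finitely many strict inequalities. ∎
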